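# A Short Proof of the Logical Expressiveness Hierarchy for Path-Neighbor Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional graph neural networks (C-GNN) predict links in a knowledge graph by passing messages from a marked head entity. The Path-Neighbor enhanced GNN (PN-GNN) of Yu et al. (2026) also pools over entities between the head and the tail. Their main result is that PN-GNN learns strictly more logical formulas than C-GNN, and that each further hop brings a strict gain. We prove both statements with one elementary argument. First, we observe that a pool can test whether it is empty. Then, we compare an odd cycle with a path that has a loop at each end: all pools within $k$ hops agree, while a pool at $k+1$ hops is empty in only one of the two graphs. The proof uses no logical characterization of GNNs and no other outside result. It holds for each of sum, mean, max and min pooling, and one relation suffices.

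## Introduction

A knowledge graph (KG) stores facts as labeled edges between entities, and KG reasoning asks which further facts follow from them. Many such inferences are instances of logical rules. A graph neural network (GNN) for this task can therefore be measured by the set of formulas it is able to compute.

Yu et al. (2026) introduced PN-GNN to enlarge this set. Their Theorem 9 says that PN-GNN is strictly more expressive than C-GNN, and their Theorem 12 says that $k+1$ hops are strictly more expressive than $k$. Their proof begins by characterizing C-GNN through graded modal logic, using unraveling trees and a theorem of Otto (2023). It then places a forked rule $U$ outside that logic, and separates $U$ from a second rule $T$ by recognizing two relation chains and counting the entities in a pool. A further argument with longer chains treats general $k$.

One pair of graphs for each $k$ can replace these steps. Figure 1 shows the case $k=1$.

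```
A:   (loop) -2 --- -1 --- 0 --- 1 --- 2 (loop)

B:          -2 --- -1 --- 0 --- 1 --- 2
             |________________________|
```

*Figure 1: The head is $0$ and the tail is $2$. All edges go both ways.*

In both graphs, message passing gives an entity $w$ a vector that depends only on $|w|$. In both, the only two-step route from head to tail passes through $1$. A 1-hop network thus sees no difference. However, only $B$ has an entity at distance two from the head and distance one from the tail, and a 2-hop network detects this without reading any message.

Our contributions are as follows:

- We derive Theorems 9 and 12 of Yu et al. together, from one induction and the triangle inequality.
- We give explicit separating formulas that are computed correctly on every KG. The original calculation uses a sum as its pool, whereas ours also covers the max, min and mean pools named in the definition of the model.
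- We show that the rule $U$ could not serve as such a formula, since no PN-GNN computes it on every KG. The main proof does not use this fact.

## Related Work

### Expressivity of Graph Neural Networks

Message passing cannot separate nodes that color refinement identifies (Xu et al. 2019; Morris et al. 2019). The underlying idea appears in the use of graph coverings by Angluin (1980), which Bamberger (2022) applies to GNNs. Our Lemma 1 is this standard fact, reproved for completeness. Rewiring the edges around a marked node is also a known source of counterexamples. For instance, Egressy et al. (2024) join a marked node to either two triangles or a hexagon, and the graphs in Appendix B are of this kind.

Barceló et al. (2020) related GNNs to graded modal logic. Huang et al. (2023) and Qiu et al. (2024) extended the connection to link prediction, and the latter discuss the rules $T$ and $U$. We use the notion of learning a formula from these works, but none of their theorems.

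### Link Prediction based on GNN

NBFNet (Zhu et al. 2021) is the standard example of a C-GNN. On ordinary graphs, Chamberlain et al. (2023) count the nodes at prescribed distances from the two ends of a link, and Wang, Yang, and Zhang (2024) pool learned vectors over such sets. Lachi et al. (2025) compare these models by radius and depth. The latter two papers recover counting features as a special case of pooling, and Lemma 3 uses the same idea. The closest work is Yu et al. (2026), to whom the model, the theorem and the zero-weight argument of Lemma 2 are due. What is new here is the proof of strictness.

## Background

### Knowledge Graphs and Binary Formulas

Fix a finite nonempty set $\mathcal R$ of relations. A KG consists of a finite set $\mathcal E$ of entities and a set $\mathcal T\subseteq\mathcal E\times\mathcal R\times\mathcal E$ of triples. Write $N_r(w)=\{z:(z,r,w)\in\mathcal T\}$, and let $d(x,y)$ be the length of a shortest directed path from $x$ to $y$.

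Formulas are first-order, with equality. For fixed $t$, the condition $d(x,y)\le t$ is expressed by the formula $D_t$, where

$$D_0(x,y):=(x=y),\qquad D_{t+1}(x,y):=D_t(x,y)\vee\exists z\Big(D_t(x,z)\wedge\bigvee_{r\in\mathcal R}r(z,y)\Big).$$

For $t\ge1$, the condition $d(x,y)=t$ is then $D_t\wedge\neg D_{t-1}$.

### Conditional Graph Neural Networks

For a query $(u,q,?)$, a C-GNN with $L$ layers computes

$$
\begin{aligned}
\mathbf h_w^{(0)}&=\mathrm{INIT}(u,w,q),\\
\mathbf h_w^{(t+1)}&=\mathrm{UPDATE}\Big(\mathbf h_w^{(t)},\mathrm{AGG}\{\!\{\mathrm{MSG}_r(\mathbf h_z^{(t)},\mathbf z_q): r\in\mathcal R,\ z\in N_r(w)\}\!\}\Big).
\end{aligned}\tag{1}
$$

Double braces denote a multiset, and $\mathbf z_q$ is the vector of the query relation, which is fixed throughout. The function INIT marks the head: its value depends only on $q$ and on whether $w=u$. The score of a tail $v$ is $\mathrm{sigmoid}(\mathrm{MLP}(\mathbf h_v^{(L)}))$, where MLP is a multilayer perceptron.

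## Logical Expressive Power of Conditional GNN

A network *learns* a formula $\varphi(x,y)$ if, for every KG $\mathcal G$ and all entities $u,v$, its score exceeds $1/2$ exactly when $\mathcal G\models\varphi(u,v)$. The *logical expressive power* of a model is the set of formulas learned by its networks, over all depths, widths and weights.

We need only one property of C-GNN (see Appendix A.1 for the proof).

**Lemma 1.** *Take two KGs, each with a head, and give every entity $w$ a level $\lambda(w)$, so that the heads are the only entities of level $0$. Suppose that for each $r$ the multiset $\{\!\{\lambda(z):z\in N_r(w)\}\!\}$ depends only on $\lambda(w)$, and not on the graph. Then, for every C-GNN and every $t$, so does $\mathbf h_w^{(t)}$.*

## Path-Neighbor Enhanced GNN

### Method

We recall the model of Yu et al. (2026, Equations 9–12). After running (1), it forms, for $i,j\ge1$,

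$$S_{ij}(u,v)=\{w:d(u,w)=i,\ d(w,v)=j\},\qquad \mathbf h_{ij}=\mathrm{POOL}\{\!\{\mathbf h_w^{(L)}:w\in S_{ij}(u,v)\}\!\}.$$

Every entity of $S_{ij}(u,v)$ lies on a path from $u$ to $v$, where paths may repeat entities. A *$k$-hop PN-GNN* gives $v$ the score

$$\mathrm{sigmoid}\Big(\mathrm{MLP}\Big(\mathbf h_v^{(L)}\odot\bigoplus_{i+j\le k+1}\mathrm{MLP}_{ij}(\mathbf h_{ij})\Big)\Big).\tag{2}$$

Each of $\odot$ and $\oplus$ is addition or concatenation, and POOL is sum, mean, max or min. We fix any one choice of these operations and let an empty pool return $0$.

Write $\mathcal L_k$ for the logical expressive power of $k$-hop PN-GNN. For $k=0$ there are no pools, so $\mathcal L_0$ is the expressive power of C-GNN. For $k=2$ the pools are $\mathbf h_{11},\mathbf h_{12},\mathbf h_{21}$, which is the default model of Yu et al. Their appendix counts hops by $i+j\le k$, which only shifts the index. Appendix B.1 treats other conventions, including inverse relations and simple paths.

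### Logical Expressive Power of PN-GNN

Our separating formulas say that a pool is nonempty:

$$\varphi_{ij}(x,y):=\exists z\,\big(d(x,z)=i\wedge d(z,y)=j\big).$$

**Lemma 2.** *For every $k\ge0$, we have $\mathcal L_k\subseteq\mathcal L_{k+1}$.*

**Lemma 3.** *If $i,j\ge1$ and $i+j\le k+1$, then $\varphi_{ij}\in\mathcal L_k$.*

**Lemma 4.** *For every $k\ge0$, we have $\varphi_{k+1,1}\notin\mathcal L_k$.*

These lemmas give both theorems of Yu et al. (see Appendix A.2 for the proofs).

**Theorem 5.** *We have $\mathcal L_0\subsetneq\mathcal L_1\subsetneq\mathcal L_2\subsetneq\cdots$. Thus PN-GNN with any positive number of hops is strictly more expressive than C-GNN, and $(k+1)$-hop PN-GNN is strictly more expressive than $k$-hop PN-GNN for every $k$.*

## Conclusion

The PN-GNN hierarchy is strict because each new hop supplies a pool whose emptiness is not determined by the tail's vector and the earlier pools. A path with loops and an odd cycle show this at every step, starting from C-GNN. As in the original theorem, the claim concerns the existence of weights, and not whether training finds them.

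## References

Angluin, D. 1980. Local and Global Properties in Networks of Processors. In *STOC*.

Bamberger, J. 2022. A Topological Characterisation of Weisfeiler-Leman Equivalence Classes. arXiv:2206.11876.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J.-P. 2020. The Logical Expressiveness of Graph Neural Networks. In *ICLR*.

Chamberlain, B. P.; et al. 2023. Graph Neural Networks for Link Prediction with Subgraph Sketching. In *ICLR*. arXiv:2209.15486.

Egressy, B.; et al. 2024. Provably Powerful Graph Neural Networks for Directed Multigraphs. In *AAAI*. arXiv:2306.11586.

Huang, X.; Romero, M.; Ceylan, İ. İ.; and Barceló, P. 2023. A Theory of Link Prediction via Relational Weisfeiler-Leman on Knowledge Graphs. In *NeurIPS*. arXiv:2302.02209.

Lachi, V.; Ferrini, F.; Longa, A.; Lepri, B.; Passerini, A.; and Jaeger, M. 2025. Bridging Theory and Practice in Link Representation with Graph Neural Networks. arXiv:2506.24018.

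Morris, C.; et al. 2019. Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. In *AAAI*.

Otto, M. 2023. Graded Modal Logic and Counting Bisimulation. arXiv:1910.00039.

Qiu, H.; Zhang, Y.; Li, Y.; and Yao, Q. 2024. Understanding Expressivity of GNN in Rule Learning. In *ICLR*. arXiv:2303.12306.

Wang, X.; Yang, H.; and Zhang, M. 2024. Neural Common Neighbor with Completion for Link Prediction. In *ICLR*. arXiv:2302.00890.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How Powerful Are Graph Neural Networks? In *ICLR*.

Yu, H.; Zhao, X.; Li, A.; Chen, K.; Liu, Z.; and Peng, Z. 2026. Enhancing Logical Expressiveness in Graph Neural Networks via Path-Neighbor Aggregation. In *AAAI*. arXiv:2511.07994.

Zhu, Z.; Zhang, Z.; Xhonneux, L.-P.; and Tang, J. 2021. Neural Bellman-Ford Networks: A General Graph Neural Network Framework for Link Prediction. In *NeurIPS*.

## Appendix

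### A. Proof

#### A.1 The Logical Expressiveness of C-GNN

**Lemma 1 (Restated).** *If only the heads have level $0$, and the level of $w$ determines the multiset of levels in each $N_r(w)$, then it determines $\mathbf h_w^{(t)}$, across both graphs.*

*Proof.* For $t=0$, the level tells whether $w$ is the head, so it determines INIT. If the claim holds at $t$, then two entities of equal level have equal vectors and receive equal multisets of messages in (1). Hence the claim holds at $t+1$. ∎

#### A.2 The Logical Expressiveness of PN-GNN

**Lemma 2 (Restated).** *For every $k\ge0$, we have $\mathcal L_k\subseteq\mathcal L_{k+1}$.*

*Proof.* Set $\mathrm{MLP}_{ij}=0$ for $i+j=k+2$, and let the final MLP ignore any new coordinates. No score changes. ∎

**Lemma 3 (Restated).** *If $i,j\ge1$ and $i+j\le k+1$, then $\varphi_{ij}\in\mathcal L_k$.*

*Proof.* Use one layer of width one, with zero weights and bias $1$, so that every entity has the value $1$. On any KG, $\mathbf h_{ij}\ge1$ if $\varphi_{ij}(u,v)$ holds, and $\mathbf h_{ij}=0$ otherwise. Let $\mathrm{MLP}_{ij}(x)=x-1$, and let the MLPs of the other pools be zero. Under addition or concatenation, the coordinates of the fused vector in (2) sum to $\mathbf h_{ij}$. Let the final MLP return this sum minus $1/2$. ∎

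**Lemma 4 (Restated).** *For every $k\ge0$, we have $\varphi_{k+1,1}\notin\mathcal L_k$.*

*Proof.* Put $m=k+1$ and take the path on $-m,\dots,m$. Form $A$ by adding a loop at each end, and form $B$ by instead joining the two ends. All edges go both ways and carry the same relation. The head is $u=0$ and the tail is $v=m$. In both graphs $d(u,w)=|w|$, and the unique shortest path from $u$ to $v$ is $0,1,\dots,m$.

*The formula separates $A$ from $B$.* A witness $z$ for $\varphi_{m,1}(u,v)$ has $|z|=m$ and $z\ne v$, so $z=-m$. Its distance to $v$ is $1$ in $B$ and $2m\ge2$ in $A$. Thus the formula holds in $B$ and fails in $A$.

*No $k$-hop network does.* Put $\lambda(w)=|w|$. In both graphs, an entity of level $\ell$ has exactly two in-neighbors, of levels $|\ell-1|$ and $\min(\ell+1,m)$. By Lemma 1, every entity has the same vector in $A$ as in $B$. Now let $i+j\le m=d(u,v)$. By the triangle inequality, $S_{ij}(u,v)$ is empty if $i+j<m$. If $i+j=m$, its members lie on the shortest path, so it equals $\{i\}$. All inputs to (2) therefore agree in $A$ and $B$, and so do the scores. ∎

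**Theorem 5 (Restated).** *We have $\mathcal L_0\subsetneq\mathcal L_1\subsetneq\mathcal L_2\subsetneq\cdots$.*

*Proof.* Lemma 2 gives the inclusions. Lemmas 3 and 4 give $\varphi_{k+1,1}\in\mathcal L_{k+1}\setminus\mathcal L_k$. ∎

### B. More Details about the Model

The proof above is complete. This appendix shows that the result survives several changes of convention, and explains why we do not use the rule $U$.

#### B.1 Other Conventions

**KGs without loops.** For $k\ge1$, loops can be avoided. With $m=k+1$, take the path on $-k,\dots,k$, attach leaves $a,a'$ to $k$, and attach leaves $b,b'$ to $-k$. Add the edges $aa',bb'$ to form $A$, or the edges $ab,a'b'$ to form $B$. Let $u=0$ and $v=a$.

Distance from $u$ satisfies the hypothesis of Lemma 1, because the tree is symmetric and each leaf gains exactly one leaf neighbor. Both graphs have the same unique shortest path from $u$ to $v$, of length $m$. The $k$-hop scores therefore agree as before. The only possible witness for $\varphi_{k,2}(u,v)$ is $-k$, whose distance to $v$ is $2$ in $B$ and $2k+1$ in $A$. Hence $\mathcal L_k\subsetneq\mathcal L_{k+1}$ on loop-free KGs for all $k\ge1$. In particular, the default 2-hop model remains strictly stronger than C-GNN.

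**Inverse relations.** All the graphs $A$ and $B$ are symmetric. Adding inverse triples, or ignoring directions, leaves their distances unchanged and preserves the hypothesis of Lemma 1. It suffices to replace $r(z,y)$ by $r(z,y)\vee r(y,z)$ in $D_t$.

**Empty pools.** If an empty pool returns some other constant $e$, use a bias $c>\max(e,0)$ in Lemma 3. A nonempty pool then returns at least $c$, and a threshold separates the two cases.

**Simple paths.** Suppose that pooled entities must lie on a simple path from $u$ to $v$. This is automatic for $w\in S_{ij}(u,v)$ whenever $d(u,v)\ge i+j-1$. Indeed, if shortest paths from $u$ to $w$ and from $w$ to $v$ shared another entity, we would have $d(u,v)\le i+j-2$. All pools considered in our graphs are therefore unchanged, and $\varphi_{ij}\wedge\neg D_{i+j-2}$ separates these graphs just as $\varphi_{ij}$ did.

To learn this formula, initialize $w$ with $(1,b_w)$, where $b_w$ indicates that $w=u$. Run $i+j-2$ layers of
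$$b_w\leftarrow\min\Big(1,\ b_w+\sum_r\sum_{z\in N_r(w)}b_z\Big),$$
keeping the first coordinate fixed. Then $b_v$ is the truth value of $D_{i+j-2}(u,v)$. Let the final MLP return $\min(1,p)-b_v-1/2$, where $p$ is the first coordinate of $\mathbf h_{ij}$.

**The range $i,j\le k$.** Algorithm 1 of Yu et al. bounds $i$ and $j$ separately, unlike their Equation 10. For that range, with directed distances, send an edge from $u$ to every entity of a directed cycle of length $n\in\{k+1,k+2\}$, and take $v$ on the cycle. Lemma 1 applies with the whole cycle at level $1$. The nonempty sets $S_{ij}(u,v)$ are exactly the singletons $S_{1j}(u,v)$ with $j<n$. So the two graphs agree on all pools with $i,j\le k$ and disagree on $\varphi_{1,k+1}$. The network of Lemma 3 learns this formula with range $k+1$.

#### B.2 The Rule $U$

Lemma 8 of Yu et al. concerns the rule

$$U(x,y):=\exists z_1,z_2,z_3\,\big(r_1(x,z_1)\wedge r_2(z_1,z_2)\wedge r_3(z_2,y)\wedge r_4(z_1,z_3)\wedge r_5(z_3,y)\big).$$

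Its proof distinguishes the diagram of $U$ from the diagram of $T$. This cannot be strengthened to computing $U$ on all KGs.

**Proposition 6.** *For every $k$, we have $U\notin\mathcal L_k$.*

*Proof.* For $\varepsilon=\pm1$, let $H_\varepsilon$ have entities $\{u\}\cup\mathbb Z_3$ and, for each $z\in\mathbb Z_3$, the facts

$$r_1(u,z),\quad r_2(z,z+1),\quad r_3(z,z-1),\quad r_4(z,z+1),\quad r_5(z,z+\varepsilon).$$

Lemma 1 applies with $\mathbb Z_3$ at level $1$. The same ordered pairs are adjacent in both graphs, so all sets $S_{ij}(u,0)$ agree. Every PN-GNN thus gives $(u,0)$ the same score in both. Starting from $z_1$, the two branches of $U$ end at $z_1$ and at $z_1+1+\varepsilon$. Hence $U(u,0)$ holds in $H_{-1}$ and fails in $H_{+1}$. ∎
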